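# Identifying Equivariant Structure from Generic Non-Invertible Observations of Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a hidden symmetry can be identified from unlabeled constant-velocity sequences when a frame does not determine the state. Let a compact connected Lie group $G$ act freely on a compact manifold $X$, and let each frame consist of $k\le\dim X$ measurements, possibly just one. For almost every $C^2$ measurement map, we prove that the law of $\lfloor(\dim X+\dim G)/k\rfloor+2$ consecutive frames identifies the hidden state. Precisely, consider any latent model with a connected Lie group, a locally Lipschitz decoder, and a prior density that is positive near zero velocity. If it reproduces this law exactly, then outside a null set it factors through the true state by a map that preserves constant-velocity motion. With two fewer frames, this statement is false.

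If the model's group is also compact and acts freely on a connected latent space of dimension at most $\dim X$, then it has the Lie algebra of $G$, and its action agrees with the true one up to explicit ambiguities. For tori, it is fully equivariant. For such models and everywhere positive densities, three frames also identify the symmetry of a rotating polyhedron whose pose is observed and whose back faces are hidden.

## 1 Introduction

Miyato, Koyama and Fukumizu [1] asked what a dataset and a model must provide for an equivariance relation to be learned without supervision. Their method, meta-sequential prediction (MSP), uses sequences $x,gx,g^2x,\dots$ whose unknown velocity $g$ changes from one sequence to the next. Their theory requires the group to act on the frames themselves. This fails for a rotating solid, since two objects can look the same from the front and differ at the back. They report that MSP does not succeed on rendered 3D rotations, and suggest that probabilistic modeling or further structural bias may be needed.

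This leaves a basic question. *When frames discard part of the state, do short sequences still determine the symmetry?*

It is tempting to answer with a delay embedding theorem, by which enough frames determine the pair $(x,g)$. However, a learner who knows neither the group nor the sensor obtains this pair only in unknown coordinates that mix state and velocity. To recover an action, the learner must decide when two sequences with *different* velocities pass through the *same* hidden state. Equal frames do not imply equal states, and no sequence ever changes its velocity. In Section 4.2, two frames determine $(x,g)$ almost surely, and yet a model with the wrong group explains the data perfectly.

We show that this failure is exceptional. For free actions of compact connected Lie groups on compact manifolds, and for the models of Section 3, we prove the following.

- For almost every sensor, even a scalar one, a model that reproduces the law of sufficiently many frames contains the true state in its latent state. The number of frames does not depend on the size of the model (Theorem 3.1). For sensors with at most $\dim X$ outputs, it is optimal up to one frame (Proposition 4.2).
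- If the model is also a free action of a compact group on a connected space of at most the true dimension, it recovers the Lie algebra and, up to explicit ambiguities, the action (Theorem 3.2).
- Genericity can be replaced by a checkable condition (Theorem 3.4). We verify it for a stylized self-occluding object under $SO(3)$ (Theorem 4.1).

The main idea is that a wrong separation of state from velocity produces a perturbation of the true state that is never visible. Constant velocity forces this perturbation to be an exponential polynomial in time, and a generic sensor cannot overlook such a perturbation.

## 2 Related works

**Unsupervised learning of equivariance.** The theory in [1] gives homogeneity within orbits, and similarity between orbits, for compact connected commutative groups acting on frames. The Neural Fourier Transform [2] studies the existence and uniqueness of linear equivariant features. It also resolves occlusion experimentally, using knowledge about the group. The identifiability theorems of [3, 4] assume an injective observation map, and [3] uses batches of pairs known to share an action. We assume neither injectivity nor any correspondence between sequences.

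**Non-invertible observations.** CaRiNG [5] identifies latent processes that can be recovered from a window of frames, assuming conditionally independent components with positive transition densities. Our transitions are deterministic within a sequence, so that source of identifiability is absent. Delay coordinates are proposed for non-injective mixing in [6], while [7] uses knowledge of which factors each channel measures.

**Delay embeddings and geometry.** Takens-type theorems [8, 9, 10] and their use in system identification [11] recover a dynamical system up to conjugacy. Here that system is $(x,g)\mapsto(gx,g)$, and our contribution is to recover the projection $(x,g)\mapsto x$ as well. Our genericity arguments follow the dimension counting of [9]. Proposition 3.3(a) adapts the probabilistic Takens theorem of [10], including its use of Fubini's theorem. In geometry, [13] reconstructs a manifold from data on the intersections of its geodesics, whereas we have to infer the intersections. The facts we use about affine maps and triple brackets are classical [14].

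## 3 Identification of equivariant structure from non-invertible observations

**Dataset structure.** Let $G$ be a nontrivial compact connected Lie group with Lie algebra $\mathfrak g$. It acts smoothly and freely on a compact manifold $X$. All manifolds are second countable and have no boundary. Put
$$n=\dim X+\dim G.$$
A sensor $f\in C^2(X,\mathbb R^k)$ turns states into frames. We draw $(x,g)$ from a probability measure $\mu$ with a density on $X\times G$, and observe the *window*
$$D_T(x,g)=\big(f(x),f(gx),\dots,f(g^{T-1}x)\big).$$
We call $(G,X,f,\mu)$ the *world*. None of it is known to the learner. Freeness is implicit in the full-rank equivariant encoders of [1]: if $M_g\Phi(x)=\Phi(x)$ and $\Phi(x)$ has full row rank, then $M_g=I$.

**Latent models.** A *model* consists of:

- a connected Lie group $H$, with Lie algebra $\mathfrak h$, acting smoothly on a manifold $Z$;
- a locally Lipschitz decoder $\Psi:Z\to\mathbb R^k$;
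- a probability measure $\nu$ on $Z\times H$ with a density that is positive on $Z\times B$, for some open neighborhood $B$ of the identity.

The model *fits $T$ frames* if $(\Psi(h^tz))_{t=0}^{T-1}$ under $\nu$ has the same law as $D_T$ under $\mu$. For example, $Z$ may be a manifold of $a\times m$ matrices on which $H\subset GL(a)$ acts by multiplication. This is a generative version of MSP.

**Motions and factor maps.** A pair $(x,\eta)\in X\times\mathfrak g$ defines the *motion* $s\mapsto e^{s\eta}x$. Its *video* is
$$y_{x,\eta}(s)=f(e^{s\eta}x),\qquad s\in\mathbb R.$$
Model videos are the curves $s\mapsto\Psi(e^{s\xi}z)$.

A *factor map* on an invariant open set $Z^\circ\subset Z$ is a locally Lipschitz map $\varphi:Z^\circ\to X$ for which there are linear maps $A(z):\mathfrak h\to\mathfrak g$ satisfying
$$\Psi(z)=f(\varphi(z)),\qquad \varphi(e^{s\xi}z)=e^{sA(z)\xi}\varphi(z)\tag{1}$$
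for all $z\in Z^\circ$, $\xi\in\mathfrak h$ and $s\in\mathbb R$. Thus the whole true state, including its unseen part, can be read from $z$ without knowing the velocity.

**Generic sensors.** Embed $X$ in a Euclidean space. Let $q_1,q_2,\dots$ list the maps $X\to\mathbb R^k$ with a monomial in one coordinate and zeros elsewhere, rescaled so that $\sum_j\|q_j\|_{C^2}<\infty$. A property holds for *almost every $f$* if, for every $f_0\in C^2(X,\mathbb R^k)$, it holds almost surely for
$$f=f_0+\sum_j\omega_jq_j,$$
where the $\omega_j$ are independent and uniform on $[-1,1]$. The perturbation can be arbitrarily small. This is a form of prevalence [12].

### 3.1 Identifying the hidden state

**Theorem 3.1.** *Suppose that*
$$k(T-1)>n,\qquad k(T-2)>\dim G.\tag{2}$$
*For almost every $f$, the following holds for every $\mu$ and every model that fits $T$ frames. There is a factor map $\varphi$ on an invariant open set of full measure. Moreover, $(\varphi(h^tz))_{t\in\mathbb Z}$ under $\nu$ has the same law as $(g^tx)_{t\in\mathbb Z}$ under $\mu$.*

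When $k\le\dim X$, the first inequality implies the second, so $T=\lfloor n/k\rfloor+2$ suffices. For example, a rigid pose $X=G=SO(3)$ is identified from eight readings of one generic scalar sensor.

### 3.2 Identifying the symmetry

A large model can contain redundant variables on which any group acts. To identify the group, we restrict the size of the model. Call a model *minimal* if $H$ is compact and acts freely, $Z$ is connected, and $\dim Z\le\dim X$. We assume no relation between $H$ and $G$.

**Theorem 3.2.** *Assume (2). For almost every $f$, every $\mu$, and every minimal model that fits $T$ frames, the following hold.*

1. *We have $\dim Z=\dim X$, and there is a factor map on all of $Z$.*
2. *Its linear part is $A(z)=\mathrm{Ad}(g_z)\,\beta\,S$. Here $g_z\in G$, the map $\beta:\mathfrak h\to\mathfrak g$ is a Lie algebra isomorphism, and $S$ is the identity on the center of $\mathfrak h$ and $\pm1$ on each simple ideal. Neither $\beta$ nor $S$ depends on $z$.*
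3. *If $G$ is a torus, there is a single covering homomorphism $\alpha:H\to G$ with $\varphi(hz)=\alpha(h)\varphi(z)$ for all $h,z$.*

These ambiguities occur even for injective sensors. Conjugating the action by an element that depends on the orbit preserves the set of sequences. The sign $S$ exchanges left and right multiplication, which generate the same sequences because $g^tx=x(x^{-1}gx)^t$.

If $\varphi(z)=\varphi(z')$, then $z$ and $z'$ start the same set of videos. Suppose the model has no such duplicate states and $G$ is a torus. Then $\varphi$ and $\alpha$ are injective, and $\Phi=\varphi^{-1}$ satisfies
$$\Phi(gx)=M_g\Phi(x),\qquad M_g=\alpha^{-1}(g),$$
on $\varphi(Z)$. This is the full equivariance sought in [1], now for the hidden state.

### 3.3 Revealing motions

**Definition.** A motion $(x,\eta)$ with $\eta\ne0$ is *revealing* if:

- **(R1)** no other motion has the same video;
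- **(R2)** the only exponential polynomial $v:\mathbb R\to T_xX$ with $d(f\circ e^{s\eta})_x\,v(s)=0$ for all $s$ is $v=0$.

An exponential polynomial is a function $v(s)=Ce^{sN}w$, with real matrices $C,N$ and a vector $w$ of any finite size. These functions are analytic, and their coordinate functions are closed under sums, products and integration.

Let $\tilde G$ be the universal cover of $G$. A *revealing family* is an open set $R\subset X\times\mathfrak g$ of revealing motions, invariant under $\eta\mapsto-\eta$, with the following property. For each $x$, the set
$$R^x=\{(\tilde g,\eta)\in\tilde G\times\mathfrak g:(\tilde gx,\eta)\in R\}$$
projects onto $\tilde G$ and is connected after identifying $\eta$ with $-\eta$.

**Proposition 3.3.** *For almost every $f$:*

*(a) if (2) holds, then almost every $(x,g)$ is the only preimage of $D_{T-1}(x,g)$ in $X\times G$;*

*(b) $X\times(\mathfrak g\setminus\{0\})$ is a revealing family.*

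Under occlusion, some motions never show certain parts of an object. The next theorem allows such motions.

**Theorem 3.4.** *Let $f$ have a revealing family $R$. Suppose that a minimal model satisfies:*

- **(M1)** *every model video is a world video;*
- **(M2)** *the motions in $R$ whose videos are model videos form a non-null set.*

*Then conclusions 1–3 of Theorem 3.2 hold.*

All proofs are in Appendix A.

## 4 Examples

### 4.1 A self-occluding object under 3D rotation

Consider a convex polyhedron with outer unit normals $\mathbf n_1,\dots,\mathbf n_m$. Face $j$ has a hue $c_j\in S^1\subset\mathbb R^2$, which varies between objects. The state is $(c,P)\in X=(S^1)^m\times SO(3)$, and $G=SO(3)$ acts by $g(c,P)=(c,gP)$. A camera in the unit direction $b$ records the pose and the hues of the faces turned toward it:
$$f(c,P)=\big(P,\ w_1(P)c_1,\dots,w_m(P)c_m\big),\qquad w_j(P)=\max(\langle P\mathbf n_j,b\rangle,0)^3.\tag{3}$$
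Every frame omits at least one hue, so rotations do not act on frames.

**Theorem 4.1.** *For the sensor (3), suppose that $\mu$ and $\nu$ have everywhere positive densities. Every minimal model that fits three frames satisfies conclusions 1 and 2 of Theorem 3.2.*

In particular, $\mathfrak h\cong\mathfrak{so}(3)$. The latent state stores every hue, visible or not, and the latent action preserves these hues.

### 4.2 Delay embedding alone does not identify the symmetry

Let $X$ be the five-dimensional manifold of orthonormal pairs $(u,v)$ in $\mathbb R^4$. Let the circle act by
$$\theta\cdot(u,v)=(u\cos\theta+v\sin\theta,\ -u\sin\theta+v\cos\theta),$$
and put $f(u,v)=u$. Draw $(u,v)$ uniformly, and independently draw $\theta\in(0,\pi)$ with density $\frac2\pi\sin^2\theta$. On this range of velocities, two frames determine $(u,v,\theta)$.

As a model, take the unit quaternions $Z=H=S^3$, with Haar prior and $\Psi(z)=z$. In both systems, the frames $y_0,y_1$ are independent and uniform on $S^3$, and
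$$y_{t+1}=2\langle y_0,y_1\rangle y_t-y_{t-1}.$$
This minimal model therefore fits any number of frames, although its group is not commutative. It has no factor map, because the videos starting from one world state stay in a great circle, while those starting from one model state cover $S^3$.

Condition (R2) fails here. For a nonzero $w\perp u,v$, the perturbation $(-w\sin s,\ w\cos s)$ is invisible along the unit-speed motion.

### 4.3 The number of frames

**Proposition 4.2.** *Suppose that $k\le\dim X$ and $kT\le n$. For almost every $f$ in some nonempty open subset of $C^2(X,\mathbb R^k)$, there are a measure $\mu$ and a model with $H=G$, $Z=X$ that fits $T$ frames but has no factor map on a set of full measure.*

Thus, for $k\le\dim X$, the least $T$ for which the conclusion of Theorem 3.1 holds is $\lfloor n/k\rfloor+1$ or $\lfloor n/k\rfloor+2$.

## 5 Discussion & Limitations

**What must be added when frames are not invertible?** In our setting, a generative latent model with a dimension bottleneck suffices for identifiability. Neither the group nor the velocities need to be supplied. Independent additive Gaussian noise of known covariance changes nothing, since equality of the noisy laws implies equality of the noiseless laws.

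**What remains open?** Our hypothesis is exact agreement of population laws. We do not prove that minimizing the prediction loss of [1] achieves it, and we give no finite-sample bounds. The true action is assumed free, with compact group and state space. The polyhedron has an observed pose, so it captures only the hidden-surface part of real rendering. Finally, we do not decide the case $T=\lfloor n/k\rfloor+1$.

## Appendix A Proofs of the theory sections

We write $1$ for a group identity and $\eta\cdot x=\frac{d}{ds}\big|_{s=0}e^{s\eta}x$. For a free action, $\eta\mapsto\eta\cdot x$ is injective. A *world sequence* is a sequence $(f(g^tx))_{t\in\mathbb Z}$, and model sequences are defined likewise.

### A.1 Generic sensors

**Lemma A.1.** *Let $\Theta$ be a manifold of dimension less than $r$. Let $\Lambda_\theta f\in\mathbb R^r$ consist of linear combinations of values and first derivatives of $f$ at finitely many points, with points and coefficients smooth in $\theta\in\Theta$. Suppose that every $\Lambda_\theta$ is surjective on polynomial maps of some fixed degree. Then, for almost every $f$, we have $\Lambda_\theta f\neq0$ for all $\theta$.*

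*Proof.* Condition on the coefficients of higher degree, and let $\omega\in\mathbb R^p$ collect the others. The map $(\theta,\omega)\mapsto\Lambda_\theta f$ is a $C^1$ submersion. Its zero set is a manifold of dimension less than $p$, whose projection to $\mathbb R^p$ is null. ∎

Surjectivity will always follow from Hermite interpolation: values and first derivatives at $r$ distinct points can be prescribed by a polynomial of degree at most $2r$.

*Proof of Proposition 3.3(a).* Put $L=T-1\ge2$. Almost every $g\in G$ generates a dense subgroup of a maximal torus. Fix such a $g$ and any $x$. The points $x_t=g^tx$, $0\le t<L$, are distinct. Almost surely, so are their values under $f$.

Suppose that $(x',g')\ne(x,g)$ has the same window of length $L$. Put $x'_t=g'^tx'$ and $I=\{t<L:x_t'=x_t\}$. If $x'_t=x_j$, then $f(x_t)=f(x_j)$, so $j=t$. Hence the points $x'_t$ with $t\notin I$ avoid all the $x_j$. The $k(L-|I|)$ equations
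$$f(x_t)=f(x_t'),\qquad t\notin I,$$
are therefore independent. There are three cases.

- If $I=\emptyset$, the pair $(x',g')$ has $n<kL$ parameters.
- If $I=\{t\}$, the pair is determined by $g'$, so it has $\dim G<k(L-1)$ parameters.
- If $|I|\ge2$, then $g'^j=g^j$ for some $0<j<L$. The element $g^j$ generates a dense subgroup of the same maximal torus. Thus $g'$ centralizes this torus and belongs to it. There are finitely many such roots, hence finitely many pairs. At least one equation remains, since two consecutive states determine $(x,g)$.

Lemma A.1 excludes all three cases almost surely. The exceptional set of triples $(\omega,x,g)$ is $\sigma$-compact, so Fubini's theorem proves (a).

*Proof of Proposition 3.3(b).* Let $\gamma,\gamma'$ be distinct motions, with $\gamma$ nonconstant. On some interval, $\gamma$ is injective and the two images are disjoint. Choose $2n+1$ rational times in this interval. Equality of the first coordinates of the videos at these times imposes $2n+1$ independent equations on $2n$ parameters. For each rational tuple, apply Lemma A.1 on the open set of parameters where the sampled points have these separation properties. A countable union gives (R1).

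For (R2), fix the size of $N$ in $v(s)=Ce^{sN}w$. The data $(x,\eta,C,N,w)$ range over a manifold of some finite dimension $d$. If $\eta\ne0$ and $v\ne0$, there are $d+1$ rational times $s_i$ at which the states are distinct and $v(s_i)\ne0$. The first coordinates of the equations
$$d(f\circ e^{s_i\eta})_x\,v(s_i)=0$$
are then independent. Apply Lemma A.1 on the corresponding open set, for each size of $N$ and each rational tuple. This gives (R2).

Finally, $\tilde G\times(\mathfrak g\setminus\{0\})$ is connected modulo sign. ∎

### A.2 From sequences to videos

**Lemma A.2.** *(a) If every model sequence with $h\in B$ is a world sequence, then (M1) holds.*

*(b) If $(x_*,\eta_*)$ satisfies (R1) and $y_{x_j,\eta_j}\to y_{x_*,\eta_*}$ locally uniformly, then $(x_j,\eta_j)\to(x_*,\eta_*)$.*

*Proof.* Both parts use the following construction. Let $\Gamma_j$ be closed subgroups of $\mathbb R\times G$ whose projections contain $\frac1j\mathbb Z$. Suppose that continuous curves $y_j$ converge locally uniformly to $y$, and that $y_j(s)=f(gx_j)$ for $(s,g)\in\Gamma_j$.

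Pass to a subsequence with $x_j\to x$ and $\Gamma_j\to\Gamma$ in the compact Chabauty space of closed subgroups [15]. This means that every point of $\Gamma$ is a limit of points of $\Gamma_j$, and that all cluster points of such sequences lie in $\Gamma$. Then $y(s)=f(gx)$ for $(s,g)\in\Gamma$.

Since $G$ is compact, $\Gamma$ projects onto $\mathbb R$. It is a Lie group with countably many components, so its Lie algebra contains some $(1,\eta)$. Every such $\eta$ satisfies $y=y_{x,\eta}$.

For (a), let $y$ be the model video of $(z,\xi)$. For large $j$ we have $e^{\xi/j}\in B$, so $y(t/j)=f(g_j^tx_j)$ for some $x_j,g_j$ and all $t\in\mathbb Z$. Apply the construction with $y_j=y$ and $\Gamma_j=\{(t/j,g_j^t):t\in\mathbb Z\}$.

For (b), take $\Gamma_j=\{(s,e^{s\eta_j}):s\in\mathbb R\}$. Suppose that, along a subsequence, $|\eta_j|\to\infty$ and $\eta_j/|\eta_j|\to\theta$. Then $(0,e^{r\theta})\in\Gamma$ for all $r$. The distinct motions $(x,\eta)$ and $(x,\eta+\theta)$ both have the limiting video, contradicting (R1). Thus $(\eta_j)$ is bounded. By (R1), every cluster point of $(x_j,\eta_j)$ equals $(x_*,\eta_*)$. ∎

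### A.3 Separating state from velocity

In this subsection and the next, assume (M1) and let $R$ be a revealing family. Let $R'\subset Z\times\mathfrak h$ consist of the model motions whose videos come from $R$. By (R1), matching videos defines a map
$$\psi=(\psi_1,\psi_2):R'\to R.$$

**Lemma A.3.** *The set $R'$ is open. Each of its points has a neighborhood $O\times K$ on which*
$$\psi(z,\xi)=(\varphi(z),A(z)\xi),$$
*where $\varphi:O\to X$ and $A:O\to\mathrm{Hom}(\mathfrak h,\mathfrak g)$ are Lipschitz. Equation (1) holds for all $z\in O$ and all $\xi\in\mathfrak h$, as long as the motion stays in $O$.*

We call $(\varphi,A)$ a *sheet*.

*Proof.* **Step 1: regularity.** By (M1) and Lemma A.2(b), $R'$ is open and $\psi$ is continuous. The derivative of $y_{x,\eta}(s)$ in the direction $(u,\theta)\in T_xX\times\mathfrak g$ is
$$d(f\circ e^{s\eta})_x\,J_s(u,\theta),\qquad J_s(u,\theta)=u+\Big(\int_0^se^{-r\,\mathrm{ad}\,\eta}\theta\,dr\Big)\cdot x.\tag{4}$$
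The exponential polynomial $s\mapsto J_s(u,\theta)$ has value $u$ and derivative $\theta\cdot x$ at zero. By (R2), no nonzero $(u,\theta)$ makes the derivative in (4) vanish for every $s$.

Consequently, evaluation of the video at some finite set of times is an immersion at $(x,\eta)$, and hence is locally bi-Lipschitz. Evaluation of model videos at the same times is locally Lipschitz. Since $\psi$ is continuous, it follows that $\psi$ is locally Lipschitz.

**Step 2: the state does not depend on the velocity.** By Rademacher's theorem, $\psi$ is differentiable almost everywhere. Let $(z,\xi)$ be a point of differentiability, with image $(x,\eta)$, and fix $\zeta\in\mathfrak h$. For each $s$, consider the curve of model motions
$$\epsilon\longmapsto\big(e^{-s(\xi+\epsilon\zeta)}e^{s\xi}z,\ \xi+\epsilon\zeta\big).$$
These motions all pass through the same latent state at time $s$, so their frames at that time agree. The tangent vector of the curve at $\epsilon=0$ is
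$$w(s)=\Big(-\Big(\int_0^se^{-r\,\mathrm{ad}\,\xi}\zeta\,dr\Big)\cdot z,\ \zeta\Big).$$
The chain rule and (4) give
$$d(f\circ e^{s\eta})_x\,v(s)=0,\qquad v(s)=J_s\big(d\psi_{(z,\xi)}\,w(s)\big).$$

The linear map $d\psi_{(z,\xi)}$ does not depend on $s$. Therefore $v$ is an exponential polynomial, and (R2) forces $v=0$. At $s=0$, this says $d\psi_1(0,\zeta)=0$.

Choose a neighborhood $O\times K$, with $K$ an open ball, on which $\psi$ is Lipschitz. We have shown that $\partial_\xi\psi_1=0$ almost everywhere. Fubini's theorem and continuity give $\psi_1(z,\xi)=\varphi(z)$ there. Evaluating the videos at time zero gives $\Psi=f\circ\varphi$.

**Step 3: all velocities.** Shifting a video in time and using (R1), we obtain
$$\varphi(e^{s\xi}z)=e^{s\psi_2(z,\xi)}\varphi(z),\qquad \psi_2(e^{s\xi}z,\xi)=\psi_2(z,\xi)$$
for $\xi\in K$ and small $s$. Wherever $\varphi$ is differentiable, the first identity gives $d\varphi_z(\xi\cdot z)=\psi_2(z,\xi)\cdot\varphi(z)$. Since $G$ acts freely, $\psi_2(z,\cdot)$ is the restriction of a linear map $A(z)$. By continuity this holds for every $z\in O$. Evaluating on a basis contained in $K$ shows that $A$ is Lipschitz.

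For almost every $z$, we now have
$$d\varphi_z(\xi\cdot z)=(A(z)\xi)\cdot\varphi(z),\qquad \big(dA_z(\xi\cdot z)\big)\xi=0\tag{5}$$
for all $\xi\in K$. Both identities are polynomial in $\xi$, so they hold for all $\xi\in\mathfrak h$.

Fix any $\xi$. By Fubini's theorem, for almost every $z$, the identities (5) hold at $e^{s\xi}z$ for almost every time spent in $O$. Along such a motion, the second identity makes $A\xi$ constant, and the first then integrates to (1). Continuity extends the conclusion to every $z$. ∎

### A.4 Extension along an orbit

Give each Lie group its canonical torsion-free bi-invariant connection. This connection is analytic and complete. Its geodesics are $s\mapsto e^{s\xi}h$, and its curvature at the identity is $-\frac14[[\xi,\zeta],\chi]$. A smooth map that preserves parametrized geodesics of torsion-free connections is affine. Affine maps between our groups are analytic, intertwine the curvature tensors, and have constant rank on connected domains.

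We use the following extension theorem [14, Vol. I, Ch. VI, Theorem 6.1]. *Let $M,M'$ be analytic manifolds with analytic linear connections. If $M$ is connected and simply connected and $M'$ is complete, then every affine map from a nonempty connected open subset of $M$ into $M'$ extends uniquely to an affine map on $M$.*

**Lemma A.4.** *Take a sheet at $(z_0,\xi_0)\in R'$. Suppose that either*

*(i) $R=X\times(\mathfrak g\setminus\{0\})$, or*

*(ii) $A(z_0)$ is invertible.*

*Then there are maps $\varphi,A$ on the whole orbit $Hz_0$ that satisfy (1), with $A$ of constant rank. Every point of the orbit lies in the domain of a sheet, and $\varphi,A$ agree there with every sheet. For each $z\in Hz_0$ and $h\in H$, there is $g\in G$ with $\varphi(h^tz)=g^t\varphi(z)$ for all $t\in\mathbb Z$.*

*Proof.* Let $x_0=\varphi(z_0)$, and let $\tilde H$ be the universal cover of $H$. Near the identity, define $F$ by $\varphi(hz_0)=F(h)x_0$. Lemma A.3 shows that $F(e^\xi)=e^{A(z_0)\xi}$ and that $F$ preserves geodesics. Thus $F$ extends to an affine map $\tilde H\to G$. Let $a(h):\mathfrak h\to\mathfrak g$ be its right-trivialized derivative, so that
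$$F(e^{s\xi}h)=e^{sa(h)\xi}F(h).$$
Put
$$\Omega=\{(h,\xi)\in\tilde H\times\mathfrak h:(F(h)x_0,a(h)\xi)\in R\}.$$

We claim that $\Omega$ projects onto $\tilde H$ and is connected modulo $\xi\mapsto-\xi$. In case (i), $a(1)\xi_0\ne0$, so $a(h)$ has constant positive rank. Each fiber of $\Omega$ is the complement of a proper linear subspace, and is connected modulo sign. The projection is open and $\tilde H$ is connected, so the claim follows. In case (ii), lift $F$ to an identity-preserving map $\tilde H\to\tilde G$. Its local inverse extends by the extension theorem, and uniqueness shows that the lift is a diffeomorphism. It identifies $\Omega$ with $R^{x_0}$, which proves the claim.

Let $\Omega_0$ be the interior of the set of $(h,\xi)\in\Omega$ for which $(hz_0,\xi)$ and $(F(h)x_0,a(h)\xi)$ have the same video. It contains $(1,\xi_0)$ and is invariant under the sign change.

We show that $\Omega_0$ is closed in $\Omega$. At a limit point $(h_1,\xi_1)\in\Omega$, the videos agree by continuity, so $(h_1z_0,\xi_1)\in R'$. A sheet there gives, near $(h_1,\xi_1)$,
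$$\psi(hz_0,\xi)=(F_1(h)x_0,a_1(h)\xi),$$
where $F_1$ is analytic with right-trivialized derivative $a_1$. By (R1), $F_1=F$ on the projection of the nearby part of $\Omega_0$, which is a nonempty open set. Analyticity gives $F_1=F$ near $h_1$. Hence $(h_1,\xi_1)\in\Omega_0$.

It follows that $\Omega_0=\Omega$. Evaluation at time zero gives $\Psi(hz_0)=f(F(h)x_0)$ for every $h$. Consequently, the two videos agree for all $(h,\xi)$, including those outside $\Omega$.

Suppose that $hz_0=h'z_0$. Applying (R1) on the nonempty open fiber of $\Omega$ over $h$ gives $F(h)=F(h')$ and $a(h)=a(h')$. We may therefore define
$$\varphi(hz_0)=F(h)x_0,\qquad A(hz_0)=a(h).$$
These maps satisfy (1). Every point of the orbit has a sheet because $\Omega$ projects onto $\tilde H$. Agreement with sheets follows from (R1).

Finally, the identity $F(qp^{-1}q)=F(q)F(p)^{-1}F(q)$ holds when $qp^{-1}$ is near the identity, since $F$ preserves geodesics. By analyticity it holds for all $p,q\in\tilde H$. Applied to consecutive terms of a model sequence, it shows that the image sequence has constant velocity. ∎

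### A.5 Proofs of the identification theorems

*Proof of Theorem 3.1.* Fix $f$ as in Proposition 3.3. Let $P_0\subset X\times G$ be the full-measure set of pairs determined by their first $T-1$ frames.

The model fits $T$ frames, and its density is positive on $Z\times B$. Hence almost every $(z,h)\in Z\times B$ has its window in $D_T(P_0)$. The shift $(z,h)\mapsto(hz,h)$ is a diffeomorphism of $Z\times B$. So, for almost every $(z,h)$, the window starting at each $t\in\mathbb Z$ equals $D_T(x_t,g_t)$ for some $(x_t,g_t)\in P_0$.

Consecutive windows overlap in $T-1$ frames, which forces $(x_{t+1},g_{t+1})=(g_tx_t,g_t)$. The whole model sequence is therefore a world sequence. By continuity and compactness of $X\times G$, this holds for every $(z,h)\in Z\times B$. Lemma A.2(a) now gives (M1).

Let $Z^\circ$ be the union of the orbits on which $\Psi$ is nonconstant. It is open and invariant. A pair $(x,g)\in P_0$ with $g\ne1$ cannot have a constant window, because $(x,1)$ would have the same one. Constant windows thus have probability zero, and $Z^\circ$ has full measure.

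Since $H$ is connected, each orbit in $Z^\circ$ has a nonconstant video. Apply Lemma A.4(i) to each orbit. The resulting map $\varphi$ agrees locally with a sheet, so it is locally Lipschitz and is a factor map.

Define $\Theta(z,h)=(\varphi(z),g)$ by $\varphi(hz)=g\varphi(z)$. By Lemma A.4, $\varphi(h^tz)=g^t\varphi(z)$ for all $t$, so $D_T\circ\Theta$ is the model window. For compact $E\subset P_0$, we have $E=D_T^{-1}(D_TE)$. Equality of the window laws gives $(\Theta_*\nu)(E)=\mu(E)$. Inner regularity and $\mu(P_0)=1$ imply $\Theta_*\nu=\mu$. ∎

*Proof of Theorem 3.4.* Let $Z_1$ be the set of points $z$ at which some sheet has invertible $A(z)$. It is open. By Lemma A.4(ii), it is invariant and carries a factor map that agrees with every sheet.

**Step 1: $Z_1$ is nonempty.** Countably many sheets cover $R'$. By (M2), one of them has non-null image $\psi(O\times K)$. Since $\varphi$ is Lipschitz and $\dim Z\le\dim X$, the dimensions must be equal.

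Let $N\subset O$ be the set where $\varphi$ is not differentiable or has singular derivative. By the area formula, $\varphi(N)$ is null. Every fiber over a point outside $\varphi(N)$ is discrete, hence countable. If $A(z)$ failed to be surjective for all $z\notin N$, almost every section of $\psi(O\times K)$ over $X$ would lie in countably many proper subspaces of $\mathfrak g$. The image would then be null.

Choose $z\notin N$ with $A(z)$ surjective. We have $d\varphi_z(\xi\cdot z)=(A(z)\xi)\cdot\varphi(z)$. Since $d\varphi_z$ is invertible and $H$ acts freely, $A(z)$ is also injective.

**Step 2: the form of $A$.** For $z\in Z_1$, define $F_z:H\to G$ by $\varphi(hz)=F_z(h)\varphi(z)$. This map is affine, and its derivative at the identity is $A=A(z)$. Preservation of curvature gives
$$A[[\xi,\zeta],\chi]=[[A\xi,A\zeta],A\chi].\tag{6}$$
The center of a compact Lie algebra $\mathfrak h$ is $\{\xi:[[\xi,\mathfrak h],\mathfrak h]=0\}$, and its semisimple part is spanned by the triple brackets. Thus $A$ preserves the decomposition into these two parts.

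Equation (6) also says that conjugation by $A$ carries $\mathrm{ad}\,\mathfrak h$ onto $\mathrm{ad}\,\mathfrak g$. Define a Lie algebra isomorphism $\beta_z$ by $\beta_z=A$ on the center, and by
$$\mathrm{ad}(\beta_z\xi)=A\,(\mathrm{ad}\,\xi)\,A^{-1}$$
between the semisimple parts. Then $S_z=\beta_z^{-1}A$ commutes with $\mathrm{ad}\,\mathfrak h$. Compact simple Lie algebras have simple complexifications, so Schur's lemma makes $S_z$ a nonzero real scalar $\lambda$ on each simple ideal. By (6), $\lambda^3=\lambda$, so $\lambda=\pm1$.

If $e^\xi=1$, then $e^{A\xi}=F_z(1)=1$. Hence $A$ maps the exponential lattice of the center of $\mathfrak h$ into that of $\mathfrak g$. Its restriction to the center therefore lies in a discrete set.

Let $C$ be a connected component of $Z_1$, fix $z_*\in C$, and put $\beta=\beta_{z_*}$. By continuity, $S_z=S$ and the restriction of $\beta_z$ to the center are constant on $C$. On $[\mathfrak g,\mathfrak g]$, the automorphism $\beta_z\beta^{-1}$ lies in the identity component of the automorphism group, so it is inner. Thus
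$$A(z)=\mathrm{Ad}(g_z)\,\beta\,S\qquad(z\in C).\tag{7}$$

**Step 3: $C=Z$.** Let $z_j\in C$ converge to $z\in Z$. By compactness and (7), we may assume that $\varphi(z_j)\to x$ and $A(z_j)\to A_\infty$, with $A_\infty$ invertible. Choose $\eta$ with $(x,\eta)\in R$, and put $\xi=A_\infty^{-1}\eta$.

Taking limits in (1) shows that $(z,\xi)$ has the video $y_{x,\eta}$. Hence there is a sheet at $(z,\xi)$. Its linear part equals $A(z_j)$ at $z_j$ for large $j$, and so equals $A_\infty$ at $z$. Thus $z\in Z_1$, and consequently $z\in C$. The set $C$ is open and closed in the connected manifold $Z$, which proves conclusions 1 and 2.

If $G$ is a torus, then so is $H$, and (7) reads $A(z)=\beta$. The formula $\alpha(e^\xi)=F_z(e^\xi)=e^{\beta\xi}$ defines a covering homomorphism independent of $z$. This proves conclusion 3. ∎

*Proof of Theorem 3.2.* Take $R=X\times(\mathfrak g\setminus\{0\})$. Condition (M1) was established in the proof of Theorem 3.1.

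For $\mu$-almost every $(x,g)$, we have $(x,g)\in P_0$ and $g\ne1$, and its window is the window of some $(z,h)$. Since $H$ is compact and connected, $h=e^\xi$ for some $\xi$. By (M1), the video of $(z,\xi)$ is $y_{x',\eta}$ for some $(x',\eta)$. Uniqueness of the window gives $(x',e^\eta)=(x,g)$.

The set in (M2) therefore has non-null image under $(x,\eta)\mapsto(x,e^\eta)$. A smooth map between manifolds of equal dimension preserves null sets, so (M2) holds. Apply Theorem 3.4. ∎

### A.6 The self-occluding object

*Proof of Theorem 4.1.* We check the hypotheses of Theorem 3.4. Identify $\eta\in\mathfrak{so}(3)$ with its axis vector.

**A revealing family.** Let $U$ be the open set of $(P,\eta)$, with $\eta\ne0$, for which every face is visible at some time. For such a motion, the video determines $P$, $\eta$ and all hues. This is (R1).

Suppose that $v(s)=(\delta c(s),\delta P(s))$ satisfies the equation in (R2). The pose coordinate gives $\delta P=0$. The other coordinates then give $w_j(e^{s\eta}P)\,\delta c_j(s)=0$. Each $\delta c_j$ vanishes on an interval, and hence everywhere by analyticity. This is (R2).

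Let $Q_0$ consist of the $(P,\eta)$ with $0\ne\eta\perp b$ and $\eta$ not parallel to any $P\mathbf n_j$. Then $Q_0\subset U$, because the component of $P\mathbf n_j$ perpendicular to $\eta$ is nonzero and rotates in a plane containing $b$. The set $Q_0$ projects onto $SO(3)$. It is connected, since it is obtained from a connected five-dimensional manifold by removing finitely many closed submanifolds of codimension two.

Let $Q$ be the component of $U$ containing $Q_0$. Multiplying $\eta$ by a nonzero real number preserves $U$ and $Q_0$, and therefore preserves $Q$. The set $Q$ also contains the full-turn loops $s\mapsto(e^{s\eta}P,\eta)$, whose lifts to $SU(2)\times\mathfrak{so}(3)$ are not closed. Its preimage in that space is thus connected. Hence $R=(S^1)^m\times Q$ is a revealing family.

**Condition (M1).** The prior $\nu$ has full support and $D_3(X\times G)$ is closed. So every model window of length three is a world window. Along a model sequence, the poses consequently satisfy $P_{t+1}P_t^{-1}=P_tP_{t-1}^{-1}$, which gives $P_t=g^tP_0$.

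The frames at any two times $t,t'$ begin the model window of $(h^tz,h^{t'-t})$. They therefore assign the same hue to each face visible in both. Assign arbitrary hues to the faces that are never visible. This exhibits the model sequence as a world sequence, and Lemma A.2(a) gives (M1).

**Condition (M2).** Choose a point of $Q_0$ with $|\eta|=2\pi/3$. Every face is visible at one of the times $0,1,2$, and this remains true in a small neighborhood of the point in $Q$. For $(P,\eta)$ in that neighborhood and any $c$, the window determines $(c,P,e^\eta)$. These triples fill an open set.

Since $\mu$ has a positive density, almost every such triple has the same window as some $(z,e^\xi)$. By (M1), the video of $(z,\xi)$ comes from a motion $(c,P,\eta')$ with $e^{\eta'}=e^\eta\ne1$. Then $\eta'$ is a nonzero multiple of $\eta$, so this motion lies in $R$. As in the proof of Theorem 3.2, these motions form a non-null set. ∎

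### A.7 The lower bound

*Proof of Proposition 4.2.* **Step 1: short windows can have a density.** For sufficiently small $\eta\ne0$, the states $e^{t\eta}x$, $0\le t<T$, are distinct, and $\int_t^{t'}e^{-r\,\mathrm{ad}\,\eta}dr$ is invertible for $0\le t<t'<T$. The maps $J_t$ in (4) are then surjective, and any two of their kernels intersect trivially. Hence the subspaces $L_t=J_t^*(T_x^*X)$ have dimension $\dim X\ge k$, and any two span the whole dual space, which has dimension $n\ge kT$.

Rado's theorem [16] says that a finite family of subspaces has linearly independent representatives if every $j$ of its members span dimension at least $j$. Apply it to $k$ copies of each $L_t$. We obtain first derivatives of $f$ at the $T$ states that make $D_T$ a submersion at $(x,e^\eta)$. The values of $f$ at those states can still be prescribed freely.

This has two consequences. First, the set $\mathcal U$ of sensors for which $D_T$ vanishes at some point where it is a submersion is nonempty. It is open by the implicit function theorem. Second, for each such $(x,\eta)$, a maximal minor of $dD_T$ is a nonzero polynomial in the low-degree perturbation coefficients. By Fubini's theorem, for almost every $f$, the map $D_T$ is a submersion almost everywhere on $X\times B_0$, where $B_0$ is a fixed small neighborhood of the identity.

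**Step 2: a competing sensor.** Fix such an $f\in\mathcal U$, and let $(x_*,g_*)$ be a point at which $D_T$ is a submersion with value zero. By the local form of submersions, there is a ball $V$ about zero in $\mathbb R^{kT}$ with the following property. For each $f'$ sufficiently close to $f$, with window map $D_T'$, every finite measure with a density on $V$ is the image under $D'_T$ of a measure with a density on $X\times G$.

Since $f(x_*)=0$, we can choose open neighborhoods $O$ of $x_*$ and $B\subset B_0$ of the identity such that $D_T(x,g)\in\frac12V$ whenever $g\in B$ and one of the $T$ states lies in $O$.

Take $g_1\in G$ of infinite order. By recurrence, there are $n+1$ times $t_i$ at which the distinct points $g_1^{t_i}x_*$ lie in $O$. Put
$$f'=f+\sum_{i=1}^{n+1}\theta_i\chi_i,$$
where the bump functions $\chi_i$ are supported in $O$ and change the first coordinate at these points independently. The first coordinates of world sequences at the times $t_i$ form a $C^1$ image of an $n$-dimensional manifold, which is null in $\mathbb R^{n+1}$. Thus, for almost every $\theta$, the sequence $(f'(g_1^tx_*))_t$ is not a world sequence.

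The argument with minors also shows that, for almost every $\theta$, the map $D_T'$ is a submersion almost everywhere on $X\times B$. Fix a sufficiently small $\theta$ with both properties.

**Step 3: matching the laws.** Split the volume measure on $X\times B$ as $\lambda=\lambda_0+\lambda_1$, where $\lambda_1$ is the part on which one of the $T$ states lies in $O$. The two window maps agree $\lambda_0$-almost everywhere. The measures
$$\kappa=(D_T)_*\lambda_1,\qquad \kappa'=(D'_T)_*\lambda_1$$
have densities and are carried by $V$. Choose measures $\rho,\rho'$ with densities such that $(D_T)_*\rho=\kappa'$ and $(D'_T)_*\rho'=\kappa$.

Let $\mu$ and $\nu$ be the normalizations of $\lambda+\rho$ and $\lambda+\rho'$. Both window laws are the normalization of
$$(D_T)_*\lambda_0+\kappa+\kappa'.$$
Thus the model $(G,X,f',\nu)$ fits $T$ frames.

If it had a factor map on a set of full measure, then (1) and surjectivity of the exponential map would make almost every model sequence a world sequence. By continuity and compactness, every model sequence would be one. This contradicts the choice of $f'$. ∎
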